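# Heterogeneous Multi-Agent Bandits with an Arbitrary Hint Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study heterogeneous multi-agent bandits in which $M$ agents may query hints, that is, current rewards of the $K>M$ arms, before they pull. We determine, up to logarithmic factors, the minimax regret over $T$ rounds with a budget of $hMT$ hints. For independent stochastic rewards it is $M\min\{T,\sqrt{KT},K/h\}$. For correlated or adversarial rewards it is $M\min\{T,\sqrt{KT},K/h+K/h^2\}$. Our first algorithm, `HR-MD`, attains the former rate with at most one hint per agent and round. Its regret at $h=1$ is $O(MK\log^3K)$, with no dependence on the horizon or on any gap. Our second algorithm, `HS-MD`, attains the latter rate when the agents may pool their hints. Both algorithms are centralized, and we prove that this is necessary. Agents who cannot coordinate between the hint and the pull suffer regret $\Omega(M\sqrt T)$, however many hints they query.

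## 1 Introduction

In a heterogeneous multi-agent multi-armed bandit, $M$ agents repeatedly choose among $K$ arms. The value of an arm depends on who pulls it, and agents who pull the same arm receive nothing. The team competes for $T$ rounds with the best fixed matching of agents to arms. Without side information, the worst-case regret is of order $M\sqrt{KT}$.

Mirfakhar et al. (2025) added *hints* to this model: an agent may query the current reward of an arm without pulling it. They showed that $O(\log T)$ hints give a centralized team time-independent regret $O(M^4K)$. This guarantee needs a unique optimal matching, and its constants diverge as the gap to the second-best matching closes. It leaves open how much regret a given number of hints removes when the instance is not known to be easy.

We answer this question for a team that reads its hints before it pulls, as an employer interviews before hiring. Write the hint budget as $L=hMT$. For $h\le K/128$, and up to logarithmic factors, the minimax regret is

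$$
M\min\Big\{T,\sqrt{KT},\frac Kh\Big\}\quad\text{for independent stochastic rewards,}\tag{1}
$$

$$
M\min\Big\{T,\sqrt{KT},\frac Kh+\frac K{h^2}\Big\}\quad\text{for correlated or adversarial rewards.}\tag{2}
$$

Thus, for $T\ge K$ and independent rewards, hints start to help at $L\approx M\sqrt{KT}$. From there on, the product of regret and budget is about $M^2KT$. With correlated rewards, hints start to help only at $L\approx MK^{1/4}T^{3/4}$.

| Algorithm | Rewards | Regret | Queried hints |
|---|---|---|---|
| Audibert et al. (2014) | adversarial | $O(M\sqrt{KT})$ | none |
| `GP-HCLA` (Mirfakhar et al. 2025) | Bernoulli | $O(M^4K)^\dagger$ | $O(MK\log T)^\dagger$ |
| `HR-MD` (Theorem 1) | independent | $\tilde O(MK/h)$ | $hMT$, at most one per agent and round |
| `HS-MD` (Theorem 2) | adversarial | $\tilde O(MK/h+MK/h^2)$ | $hMT$, pooled |
| Any decentralized policy (Theorem 4) | Bernoulli | $\Omega(M\sqrt T)$ | unlimited |

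*Table 1: Regret and hint bounds. The mark $\dagger$ indicates hidden gap-dependent factors, and $\tilde O$ hides logarithms of $K$ and $1/h$.*

### 1.1 Contributions

The main difficulty is that a favorable hint cannot be used locally. Moving one agent to a better arm may displace a chain of $M$ others, and the optimal rate requires all agents to profit from their hints at once.

For independent rewards (Section 3.2), we construct simultaneous reroutings, one for each agent. Their total profit pays for the estimation noise of mirror descent. For adversarial rewards (Section 3.3), we show that $O(M\log K)$ hints suffice for two tasks. They identify the part of the reward matrix that is the same for every matching, and they earn a profit proportional to the remaining part. Section 3.4 gives matching lower bounds.

Section 4 shows that these gains are unavailable in the decentralized setup. With hints, the ratio between decentralized and centralized minimax regret is therefore unbounded.

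### 1.2 Related Works

**Heterogeneous multi-agent bandits.** Bistritz and Leshem (2018) and Shi et al. (2021) gave decentralized algorithms without hints; see the survey of Boursier and Perchet (2024). A recurring finding is that decentralized agents can nearly match a central planner. Gan (2026) recently proved this for homogeneous adversarial rewards. Mirfakhar et al. (2026) extended hints to two-sided markets, again with gap-dependent bounds.

**Bandits with hints.** Bhaskara et al. (2023) showed that a single learner who probes three independent arms before pulling has gap-free regret $O(K^2)$. Guan (2026) obtained the optimal $\Theta(\min\{T,K\})$ with two probes, also for adversarial rewards. Treating matchings as arms in these results gives regret exponential in $M$. Sublinear query budgets were studied for experts by Russo et al. (2024), where inverse and inverse-square dependence on the budget already appears, and for convex optimization by Di Gregorio et al. (2026).

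Paying for the second-order term of a learning algorithm with a per-round surplus is an idea from this literature and from Saad and Blanchard (2023). We also use optimistic mirror descent (Rakhlin and Sridharan 2013; Wei and Luo 2018) and Lewis weights (Cohen and Peng 2015). The regression step of `HS-MD` follows work on active $\ell_1$ regression (Chen and Dereziński 2021; Parulekar et al. 2021).

## 2 Hinted Heterogeneous Multi-Agent Bandits

**Basic model.** There are $M$ agents and $K>M$ arms. Round $t$ has a reward matrix $X(t)\in[0,1]^{M\times K}$, whose entries are indexed by *edges* $e=(m,k)$.

- Rewards are *independent* if all the $X_e(t)$ are independent and the law of $X_e(t)$ does not depend on $t$. We then write $\mu_e$ and $\sigma_e^2$ for its unknown mean and variance.
- Rewards are *adversarial* if $X(t)$ is chosen at the start of round $t$ as an arbitrary randomized function of the past.

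**Reward feedback.** Agent $m$ pulls an arm $k_m(t)$. It receives and observes $r_m(t)=X_{m,k_m(t)}(t)$ if it is alone on that arm, and $r_m(t)=0$ otherwise.

**Hint mechanism.** A hint on edge $e$ reveals $X_e(t)$, and hints do not collide. Arms are pulled after the hints have been read. A policy is *capped* if each agent queries at most one hint per round and these hints are chosen simultaneously. A *pooled* policy may query any edges, one after another. The hint complexity $L^\pi(T)$ is the expected total number of hints.

**Regret.** Identifying a matching $G$ with its indicator vector, we set

$$
R^\pi(T)=\max_G\ \mathbb E\sum_{t=1}^T\Big(X(t)\cdot G-\sum_m r_m(t)\Big).
$$

This agrees with the regret of Mirfakhar et al. (2025) whenever the pulls do not depend on the current hints, as in their algorithms. We allow such dependence and count the rewards actually received, as Bhaskara et al. (2023) do. By Theorem 4, gap-free time-independent regret is impossible without it.

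**Main goal.** We seek the smallest worst-case regret among policies with $L^\pi(T)\le hMT$ on every instance. Below, $c$ and $C$ denote positive absolute constants.

## 3 Algorithms for Centralized Hinted Bandits

### 3.1 Preliminaries

**Fractional matchings.** Add a dummy row $0$, with known rewards $X_{0,k}=0$, that holds the unused arms. There are now $d=(M+1)K\le K^2$ edges. Let $\mathcal P$ be the set of $x\in\mathbb R_+^d$ in which rows $1,\dots,M$ and all columns sum to one. Its vertices are the matchings. To *pull* $x\in\mathcal P$ is to pull a freshly drawn matching with mean $x$. Both algorithms start from the point $x^0$ with $x^0_{m,k}=1/K$ and $x^0_{0,k}=1-M/K$.

A *circulation* is a vector whose row and column sums all vanish. A *potential* is a vector of the form $g_{i,k}=a_i+b_k$. These two spaces are orthogonal complements. In particular, adding a potential to the rewards changes the value of all matchings equally.

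**Lewis weights.** For every finite family of vectors $(v_e)$ there are numbers $\tau_e\in[0,1]$, positive exactly when $v_e\ne0$, such that

$$
\tau_e^2=v_e^\top\Lambda^+v_e,\qquad \Lambda=\sum_e v_ev_e^\top/\tau_e,\qquad \sum_e\tau_e=\operatorname{rank}(v_e)
$$

(Lewis 1978; Cohen and Peng 2015). We read $0/0$ as $0$. Put $N_{fe}=v_f^\top\Lambda^+v_e/\tau_f$. Substitution and the Cauchy–Schwarz inequality give

$$
v_e=\sum_fN_{fe}v_f,\qquad N_{ee}=\tau_e,\qquad |N_{fe}|\le\tau_e,\qquad \sum_eN_{fe}^2/\tau_e\le1.\tag{3}
$$

Each step of our algorithms is a convex program, a Lewis-weight computation or a flow decomposition of size polynomial in $K$. We ignore numerical precision.

### 3.2 The `HR-MD` Algorithm

*Hinted Rerouting Mirror Descent* is designed for independent rewards and $0<h\le1$. Set

$$
\gamma=\frac h{2K},\qquad \alpha=\frac1{2\ln(d/\gamma)},\qquad \eta=\frac{ch}{\ln^2K}.
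$$

Let $D$ be the Bregman divergence of $-\sum_ex_e^\alpha/(\alpha(1-\alpha))$. For a positive $x\in\mathcal P$, let $W$ be the diagonal matrix with entries $w_e=x_e^{2-\alpha}$. Let $\Pi$ be the orthogonal projection onto $\{W^{-1/2}u:u\text{ is a circulation}\}$, and define

$$
\Gamma(x)=\sum_ex_e\Pi_{ee}\sigma_e^2 .
$$

This quantity will bound the cost of estimation noise at $x$. The next lemma turns the same quantity into a profit.

**Lemma 1 (Rerouting).** *For every positive $x\in\mathcal P$ there is a procedure with the following property. Each agent hints at most one edge, the same one in two consecutive rounds. The procedure then outputs $y\in\mathcal P$ such that the rewards $X$ of the second round satisfy*

$$
\mathbb E[X\cdot y]\ge\mu\cdot x+c\,\Gamma(x)/\ln^2K .
$$

*The procedure needs no knowledge of the reward distributions.*

**Algorithm 1 (`HR-MD`).** Initialize $\bar x=x^0$ and $\hat\mu=0$. In each block of two rounds:

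1. Set $x=\arg\max_{y\in\mathcal P}\{\eta\hat\mu\cdot y-D(y,\bar x)\}$.
2. Declare the block *exploring*, *rerouting* or *plain*, with probabilities $h/2$, $h/2$ and $1-h$.
3. In an exploring block, each agent hints a uniformly random arm in the first round. In a rerouting block, run Lemma 1.
4. Pull $x$ in the first round. In the second round, pull the output of Lemma 1 if the block is rerouting, and pull $x$ otherwise.
5. Let $O$ consist of the agents' edges pulled in the first round and the exploring hints. Then $o_e:=\Pr(e\in O)=1-(1-x_e)(1-\gamma)$. With $X$ the first-round rewards, set $\hat X_e=\hat\mu_e+(X_e-\hat\mu_e)\mathbf 1\{e\in O\}/o_e$, and set $\hat X=0$ on row $0$.
6. Replace $\bar x$ by $\arg\max_{y\in\mathcal P}\{\eta\hat X\cdot y-D(y,\bar x)\}$. For each $e\in O$, add $X_e$ to the empirical mean $\hat\mu_e$.

**Theorem 1.** *For independent rewards, $0<h\le1$ and every $T$, the capped policy $\pi=$ `HR-MD` has*

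1. *regret $R^\pi(T)=O\big(MK\log^2(K)\log(K/h)/h\big)$;*
2. *hint complexity $L^\pi(T)\le hMT$.*

The proof is in Appendix A. The optimal matching need not be unique.

### 3.3 The `HS-MD` Algorithm

An adversary can add a different potential to the rewards in every round. This makes individual edges noisy without creating any profit. *Hinted Sparsification Mirror Descent* therefore estimates the potential within the round and removes it. For $x\ge0$ define

$$
|z|_x=\sum_ex_e|z_e|,\qquad
\|X\|_x=\min_{g\text{ potential}}|X-g|_x=\max\{X\cdot u:\ u\text{ a circulation},\ |u_e|\le x_e\}.\tag{4}
$$

The last equality is linear programming duality.

**Lemma 2 (Sparsification).** *There is $\ell=O(\log K)$ such that the following holds for every positive $x\in\mathcal P$ and every reward matrix $X$. With at most $\ell M$ hints in expectation, one can find $y\in\mathcal P$ and a potential $\hat g$ such that*

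$$
\mathbb E[X\cdot y]\ge X\cdot x+\tfrac18\|X\|_x,\qquad
\mathbb E|X-\hat g|_x\le6\|X\|_x,\qquad
\max_e|X_e-\hat g_e|\le K .
$$

**Algorithm 2 (`HS-MD`).** Let $q=\min\{1,h/(\ell+1)\}$, $n=\max\{1,\lfloor h/(\ell+1)\rfloor\}$ and $\eta=q/(96K)$. Initialize $x=x^0$. Each round consists of $n$ steps, and each step records one point of $\mathcal P$. At the end of the round, pull the average of these points. With probability $1-q$, a step simply records $x$. Otherwise it is *active* and does the following.

1. Run Lemma 2 at $x$ and record $y$. Let $\bar g$ be $\hat g$ clipped to $[0,1]$.
2. Draw one uniformly random edge in each row and hint it. Row $0$ needs no hint.
3. Set $z_e=\bar g_e-\hat g_e+K(X_e-\bar g_e)\mathbf 1\{e\text{ is drawn}\}$.
4. Replace $x$ by $\arg\max_{x'\in\mathcal P}\{\eta z\cdot x'-\mathrm{KL}(x',x)\}$, where $\mathrm{KL}$ is the unnormalized relative entropy.

**Theorem 2.** *For adversarial rewards, $h>0$ and every $T$, the pooled policy $\pi=$ `HS-MD` has*

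1. *regret $R^\pi(T)=O\big(MK\log^2(K)/h+MK\log^3(K)/h^2\big)$;*
2. *hint complexity $L^\pi(T)\le hMT$.*

The proof is in Appendix B.

### 3.4 Optimality

**Theorem 3.** *Let $0<h\le K/128$, and let $\pi$ be any pooled policy with $L^\pi(T)\le hMT$. Then*

1. *some instance with independent Bernoulli rewards has $R^\pi(T)\ge cM\min\{T,\sqrt{KT},K/h\}$;*
2. *some instance with i.i.d. binary reward matrices has $R^\pi(T)\ge cM\min\{T,\sqrt{KT},K/h+K/h^2\}$.*

The proof is in Appendix C. Regret never exceeds $MT$. Moreover, regret $O(M\sqrt{KT})$ is attainable without hints. This follows from the $O(\sqrt{mdT})$ bound of Audibert et al. (2014) for adversarial semi-bandits with $d$ items and actions of size $m$. Theorems 1–3 therefore prove (1) and (2), with Theorem 2 supplying the upper bound in (1) when $h>1$.

## 4 Limits of Decentralized Hinted Bandits

Call a policy *decentralized* if $k_m(t)$ is a function of a shared random seed, the past matrices $X(1),\dots,X(t-1)$, and row $m$ of $X(t)$. This allows each agent unlimited hints on its own arms, and it allows free communication between rounds. It covers all collision-based protocols. It also covers centralized policies that fix their matching before reading the hints.

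**Theorem 4 (Necessity of coordination).** *For $M\ge2$, every decentralized policy has $R^\pi(T)\ge\lfloor M/2\rfloor\sqrt T/32$ on some instance with independent Bernoulli rewards.*

The proof is in Appendix D. On the same instances, `HR-MD` has regret $O(MK\log^3K)$.

## 5 Conclusion

We have determined the worst-case value of a hint budget in heterogeneous multi-agent bandits, up to logarithmic factors, for stochastic and adversarial rewards. Two questions remain open. The first is whether the logarithms can be removed. The second is whether (2) is attainable by a capped policy, since `HS-MD` may ask one agent for many hints in a single round.

## Appendix A: Analysis of `HR-MD`

We use the following form of Bernstein's inequality. If $S$ is a sum of independent centered terms bounded by $b$, with total variance $V$, then

$$
\mathbb E\exp(tS)\le\exp(t^2V)\qquad\text{for }|t|\le1/b.\tag{5}
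$$

Throughout this appendix, $Z=C\ln K$ with $C$ large. All iterates are positive, because the regularizer has infinite slope at zero. Write $\delta=\mu-\hat\mu$, and call an edge *unsettled* if $\delta_e^2>\sigma_e^2/d$.

### A.1 Proof of Theorem 1

A block uses at most $2hM$ hints in expectation. If $T$ is odd, the last round uses at most $hM$ hints in expectation and costs at most $M$. This proves the hint bound.

Fix a matching $G$, and let $\bar x^+$ be the update of $\bar x$ in a block. The optimality conditions in steps 6 and 1 give

$$
\begin{aligned}
\eta\hat X\cdot(G-\bar x^+)&\le D(G,\bar x)-D(G,\bar x^+)-D(\bar x^+,\bar x),\\
\eta\hat\mu\cdot(\bar x^+-x)&\le D(\bar x^+,\bar x)-D(\bar x^+,x).
\end{aligned}
$$

Adding them yields $\eta\hat X\cdot(G-x)\le D(G,\bar x)-D(G,\bar x^+)+\Psi$, where

$$
\Psi=\sup_{y\in\mathcal P}\{\eta(\hat X-\hat\mu)\cdot(y-x)-D(y,x)\}.
$$

Since $\alpha\le1/2$ and $\sum_eG_e/x_e^0=d$, we have $D(G,x^0)\le2d/\alpha+2d\le3d/\alpha$. The estimator $\hat X$ is unbiased. Summing over blocks and applying Lemma 4 below,

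$$
\mathbb E\sum\mu\cdot(G-x)\le\frac{3d}{\alpha\eta}+160\eta\,\mathbb E\sum\Gamma(x)+16\eta\,\mathbb E\sum\sum_{e\in O\text{ unsettled}}\delta_e^2.\tag{6}
$$

To bound the last term, fix an edge with variance $\sigma^2$. Its observations in step 6 are i.i.d. Let $\delta_{(n)}$ be the error after $n$ of them. Each $n$ appears at most once in the last sum, and $n=0$ contributes at most one. If $\sigma=0$, the other terms vanish. Otherwise $\mathbb E\delta_{(n)}^2\le1/n$ and $\mathbb E\delta_{(n)}^4\le2\sigma^2/n^2$, so

$$
\sum_{n\ge1}\mathbb E\big[\delta_{(n)}^2\mathbf 1\{\delta_{(n)}^2>\sigma^2/d\}\big]\le\sum_{n\ge1}\min\Big\{\frac1n,\frac{2d}{n^2}\Big\}=O(\log d).
$$

By Lemma 1, the conditional expected regret of a block is at most $2\mu\cdot(G-x)-ch\Gamma(x)/\ln^2K$. When the constant in $\eta$ is small enough, the negative term cancels the $\Gamma$ term of (6). Hence

$$
R^\pi(T)\le\frac{6d}{\alpha\eta}+O(\eta d\log d)+M,
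$$

which is the claimed bound. ∎

### A.2 Detailed Lemmas Required to Analyze `HR-MD`

Define $Q_{fe}=\Pi_{fe}(x_e/x_f)^{\alpha/2}$. Call $e$ *far from* $f$ if $x_e>d^2x_f$, and *near* $f$ otherwise.

**Lemma 3.** *If $e$ is near $f$, then $Q_{fe}^2\le2.75\,\Pi_{fe}^2$. If $e$ is far from $f$, then $|Q_{fe}|\le1/d$. Consequently $\sum_eQ_{fe}^2\le3$ for every $f$.*

*Proof.* The first claim holds because $d^{2\alpha}\le\exp(1)$.

Let $B$ be the edge–vertex incidence matrix, with edges oriented from rows to columns. Then

$$
\Pi=I-W^{1/2}B(B^\top WB)^+B^\top W^{1/2}.
$$

View $w$ as electrical conductances, and send a unit current between the endpoints of $f$. For $e\ne f$, the current through $e$ has magnitude $|\Pi_{fe}|\sqrt{w_e/w_f}$. An electrical flow is acyclic, so this is at most one. For far $e$ we obtain $Q_{fe}^2\le(x_f/x_e)^{2-2\alpha}\le d^{-2}$.

The last claim follows from $\sum_e\Pi_{fe}^2=\Pi_{ff}\le1$ and $d\ge4$. ∎

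**Lemma 4.** *Conditionally on the past,*

$$
\mathbb E\Psi\le160\eta^2\Gamma(x)+16\eta^2\,\mathbb E\sum_{e\in O\text{ unsettled}}\delta_e^2 .
$$

*Proof.* In one coordinate, the regularizer has second derivative at least $1/(4w_e)$ on $(0,2x_e]$. Beyond $2x_e$, the divergence has slope at least $x_e^{\alpha-1}/4$. Also, $\Psi$ is unchanged if a potential is added to $\hat X-\hat\mu$. Maximizing coordinatewise therefore gives

$$
\Psi\le2\eta^2\sum_ew_ez_e^2\tag{7}
$$

for every $z$ that differs from $\hat X-\hat\mu$ by a potential and satisfies $\max_ex_e^{1-\alpha}|z_e|\le Z+2$. Here we use $\eta(Z+2)\le1/4$.

Put $\kappa_e=x_e^{1-\alpha}/o_e$. Since $o_e\ge\max\{x_e,\gamma\}$ and $\gamma^{-2\alpha}\le3$, we have $\kappa_e\le2$ and $o_e\kappa_e^2\le3x_e$. Let $\xi=X-\mu$, and split $\hat X-\hat\mu=v+v'$, where

$$
v_e=\frac{\mathbf 1\{e\in O\}}{o_e}\big(\xi_e+\delta_e\mathbf 1\{e\text{ settled}\}\big),\qquad
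v'_e=\frac{\mathbf 1\{e\in O\}}{o_e}\,\delta_e\mathbf 1\{e\text{ unsettled}\}.
$$

The vector $\tilde v=W^{-1/2}\Pi W^{1/2}v$ differs from $v$ by a potential.

*Size of $\tilde v$.* The $\xi_e$ are centered, mutually independent and independent of $O$. Their contribution to $\mathbb E\|\Pi W^{1/2}v\|_2^2$ is therefore $\sum_e\Pi_{ee}x_e\kappa_e\sigma_e^2\le2\Gamma$, and there is no cross term. For any vector $a$, the triangle and Cauchy–Schwarz inequalities give $\|\Pi a\|_2^2\le d\sum_e\Pi_{ee}a_e^2$. So the settled errors also contribute at most $2\Gamma$. Thus $\mathbb E\sum_fw_f\tilde v_f^2\le4\Gamma$.

*Coordinates of $\tilde v$.* We have

$$
x_f^{1-\alpha}\tilde v_f=\sum_{e\in O}Q_{fe}\kappa_e\big(\xi_e+\delta_e\mathbf 1\{e\text{ settled}\}\big).
$$

By Lemma 3 and Cauchy–Schwarz, the settled errors contribute at most $2$ in absolute value. The terms $\xi_e$ with $e$ far from $f$ also contribute at most $2$. Call the remaining sum $S_f$.

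Given $O$, the terms of $S_f$ are bounded by $4$, and its variance $V_f$ is at most $3$. By (5), $\mathbb E[\cosh(S_f/4)-1\mid O]\le V_f/8$. Markov's inequality then gives $\Pr(|S_f|>Z-4\mid O)\le V_f/M$. Moreover, Lemma 3 gives

$$
\sum_f\mathbb EV_f\le3\sum_eo_e\kappa_e^2\sigma_e^2\Pi_{ee}\le9\Gamma.
$$

Hence $\max_fx_f^{1-\alpha}|\tilde v_f|\le Z$ except with probability $9\Gamma/M$.

*Conclusion.* On the exceptional event, apply (7) to $z=v+v'$. Here $\sum_ew_ez_e^2\le4|O|\le8M$. Otherwise apply (7) to $z=\tilde v+v'$, using

$$
\sum_ew_e(v'_e)^2\le4U,\qquad U=\sum_{e\in O\text{ unsettled}}\delta_e^2 .
$$

Altogether, $\mathbb E\Psi\le2\eta^2(72\Gamma+8\Gamma+8\,\mathbb EU)$. ∎

### A.3 Proof of Lemma 1

Draw a matching $G$ with mean $x$, including its edges in row $0$. Given $G$, we construct $O(\log K)$ *schemes* and run a uniformly random one. A scheme consists of:

- a set of agents' edges, with probabilities $p_e$ that sum to at most one in each row;
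- a circulation $u^e$ with $u^e_e\ge0$ for each of these edges;
- at most $2d$ vectors $a$, called *monitors*, indexed by these edges and satisfying $|a_e|\le7p_e$ and $\sum_ea_e^2/p_e\le12$.

The monitors will keep the output inside $\mathcal P$.

**Running a scheme.** Each agent independently selects at most one edge of its row, choosing $e$ with probability $p_e$. It hints this edge in both rounds and sees $X'_e$ and then $X_e$. For the edges of the scheme, define

$$
\lambda_e=\frac{1+X_e-X'_e}{2}\cdot\frac{\mathbf 1\{e\text{ selected}\}}{p_e}-\frac12 ,
$$

and set $\lambda_e=0$ for all other edges. On the edges of the scheme, $\lambda_e\ge-1/2$, $\mathbb E\lambda_e=0$ and $\mathbb E[\lambda_eX_e]=\sigma_e^2/2$.

Process the agents in order and track the partial sums of $\sum_ea_e\lambda_e$ for every monitor. The agents' contributions are independent, centered and bounded by $14$, with total variance at most $12$. Stop after the first agent at which some partial sum exceeds $Z-14$ in absolute value. By (5) and a union bound over monitors and agents, this happens with probability at most $1/2$.

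Let $\bar\lambda$ equal $\lambda$ on the processed rows and zero elsewhere. Then $|a\cdot\bar\lambda|\le Z$ for all monitors. Output

$$
y=\frac{x+G}2+\frac1{4Z}\sum_e\bar\lambda_eu^e .
$$

This vector has the correct row and column sums. We check nonnegativity for each scheme below.

Whether a row is processed depends only on earlier rows. For $f\ne e$, the variable $\lambda_e$ is jointly independent of this event and of $X_f$, so $\mathbb E[\bar\lambda_eX_f]=0$. For $f=e$ we get $\mathbb E[\bar\lambda_eX_e]\ge\sigma_e^2/4$. Given $G$ and the scheme, therefore,

$$
\mathbb E[X\cdot y]\ge\mu\cdot\frac{x+G}2+\frac1{16Z}\sum_eu_e^e\,\sigma_e^2.\tag{8}
$$

It remains to place every agent's edge $e$ in some scheme with $u_e^e\ge x_e\Pi_{ee}/2$. Averaging (8) over the schemes and over $G$ then proves the lemma.

**Paths between agents.** Orient the edges outside $G$ from rows to columns, and the edges of $G$ from columns to rows. The entrywise absolute value of $x-G$ is a conserved flow in this digraph. Decompose it into weighted simple directed cycles.

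For a set $S$ of agents, let $E_S$ be the set of edges outside $G$ in the rows of $S$. Cut every cycle that meets $S$ at its visits to $S$. Each resulting path starts with an edge of $E_S$ and contains no other such edge. The paths starting with $e$ have total weight $x_e$.

Let $\phi^e$ be the weighted sum of their indicator vectors, with sign $+$ outside $G$ and sign $-$ on $G$. Then $\phi^e_e=x_e$, the vector $\phi^e$ vanishes on $E_S\setminus\{e\}$, and $|\phi_f^e|\le x_e$ for all $f$. Furthermore,

$$
\phi^e_f\ge0\ \text{ and }\ \sum_e\phi_f^e\le x_f\quad(f\notin G),\qquad\quad
\sum_e|\phi_f^e|\le1\quad(f\in G).\tag{9}
$$

Let $v_e$ be the vector of row and column sums of $\phi^e$. It is supported on $S$, so the Lewis weights of $(v_e)_{e\in E_S}$ sum to at most $|S|$. By (3),

$$
u^e=\phi^e-\sum_{f\in E_S}N_{fe}\phi^f
$$

is a circulation, and $u_e^e=x_e(1-\tau_e)$.

**Schemes $j\ge1$.** Let $S_1$ contain all agents. Given $S_j$, apply the construction above with $S=S_j$. Let $S_{j+1}$ consist of the agents whose row has total Lewis weight greater than $2$. Then $|S_{j+1}|<|S_j|/2$, so at most $1+\log_2M$ of these sets are nonempty.

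Scheme $j$ uses the edges outside $G$ in the rows $S_j\setminus S_{j+1}$. It uses the circulations $u^e$ built from $S_j$ and the probabilities $p_e=(x_e+\tau_e)/3$, which sum to at most one in each of these rows. Its monitors are $(N_{fe})_e$ for $f\in E_{S_j}$ and $(\phi_f^e)_e$ for $f\in G$. By (3) and (9), they satisfy $|a_e|\le3p_e$ and $\sum_ea_e^2/p_e\le3$.

To see that $y\ge0$, put $A_e=\sum_{e'}N_{ee'}\bar\lambda_{e'}$, so that $|A_e|\le Z$ and

$$
\sum_e\bar\lambda_eu^e=\sum_{e\in E_{S_j}}(\bar\lambda_e-A_e)\phi^e .
$$

At $f\notin G$, this is at least $-(Z+\tfrac12)x_f\ge-2Zx_f$ by (9). At $f\in G$, it is at least $-2Z$, by the monitor of $f$ and (9). In both cases $y_f\ge0$.

These schemes give $u_e^e\ge x_e/2\ge x_e\Pi_{ee}/2$ whenever $\tau_e\le1/2$. Each agent therefore has at most four uncovered edges: its edge in $G$, and at most three edges with $\tau_e>1/2$.

**Scheme $0$.** Use the uncovered edges, with $p_e=1/4$. Let $\mathbf 1_e$ be the unit vector of $e$, and set $u^e=x_e^{\alpha/2}W^{1/2}\Pi\mathbf 1_e$. This is a circulation with $u_f^e=x_fQ_{fe}$, and in particular $u_e^e=x_e\Pi_{ee}$.

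The monitors are $(Q_{fe})_e$ for all $f$. They are admissible by Lemma 3. They ensure that $|\sum_e\bar\lambda_eu_f^e|\le Zx_f$, so $y\ge x/4$. ∎

## Appendix B: Analysis of `HS-MD`

### B.1 Proof of Theorem 2

A round uses at most $nq(\ell+1)M\le hM$ hints in expectation.

Consider an active step, and condition on $\hat g$. Then $\mathbb Ez=X-\hat g$ and $|z_e|\le2K$. Since $|X_e-\bar g_e|\le\min\{1,|X_e-\hat g_e|\}$,

$$
\mathbb Ez_e^2\le(X_e-\hat g_e)^2+K(X_e-\bar g_e)^2\le2K|X_e-\hat g_e| .
$$

Averaging over $\hat g$ and using Lemma 2 gives $\mathbb E\sum_ex_ez_e^2\le12K\|X\|_x$.

Fix a matching $G$, and let $x^+$ be the updated point. Because $\eta|z_e|\le1$, the usual entropic mirror descent inequality applies:

$$
\eta z\cdot(G-x)\le\mathrm{KL}(G,x)-\mathrm{KL}(G,x^+)+\eta^2\sum_ex_ez_e^2 .
$$

Also $\hat g\cdot(G-x)=0$ and $\mathrm{KL}(G,x^0)\le M(1+\ln K)$. Each step is active with probability $q$, independently of the current $X$ and $x$. Summing over all $nT$ steps,

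$$
\mathbb E\sum X\cdot(G-x)\le\frac{M(1+\ln K)}{q\eta}+12\eta K\,\mathbb E\sum\|X\|_x .
$$

By Lemma 2, the expected value of a recorded point exceeds $X\cdot x$ by at least $q\|X\|_x/8=12\eta K\|X\|_x$. This cancels the last term. Each round pulls the average of $n$ recorded points, so

$$
R^\pi(T)\le\frac{96MK(1+\ln K)}{nq^2}.
$$

Substituting $n$ and $q$ completes the proof. ∎

### B.2 Proof of Lemma 2

**Hints.** Let $v_e$ be the vector of row and column sums of $x_e\mathbf 1_e$, and take the Lewis weights of this family. By (3), every potential $g$ satisfies $x_eg_e=\sum_fN_{fe}x_fg_f$. Hence, for any vector $\lambda$,

$$
\Big|\sum_e\lambda_ex_eg_e\Big|\le|g|_x\max_f\Big|\sum_eN_{fe}\lambda_e\Big|,\qquad x_e|g_e|\le\tau_e|g|_x.\tag{10}
$$

Taking $g$ to be the indicator of column $k$ shows that $\tau_{0,k}\ge x_{0,k}$. All weights sum to $M+K$, and row $0$ of $x$ sums to $K-M$. So the weights outside row $0$ sum to at most $2M$.

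Take a maximum spanning tree for the weights $x$. It contains every edge $(0,k)$ with $x_{0,k}>1/2$, and there are at least $K-2M$ such edges. Thus it has at most $3M$ edges outside row $0$.

Let $\rho=C\ln K$. Set $p_e=1$ on the tree and $p_e=\min\{1,\rho\tau_e\}$ elsewhere. Include each edge in a set $H$ independently with probability $p_e$, and hint the edges of $H$ outside row $0$. This uses at most $\ell M$ hints in expectation, with $\ell=2\rho+3$. Define

$$
\lambda_e=\mathbf 1\{e\in H\}/p_e-1,\qquad \tilde x_e=(1+\lambda_e)x_e .
$$

For any potential $g$, the entry $g_e$ is an alternating sum of $g$ along the tree path joining the endpoints of $e$. Every edge of that path has weight at least $x_e$. So we always have $|g|_x\le d|g|_{\tilde x}$.

**The potential $\hat g$.** Choose a minimizer $\hat g$ of $|X-g|_{\tilde x}$ that agrees with $X$ on a spanning tree of $H$. Such a minimizer exists. If the edges of agreement leave several components, add $t$ to the $a_i$ and subtract $t$ from the $b_k$ in one component. The objective is locally linear in $t$, hence constant, and we may vary $t$ until another edge of $H$ agrees.

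Each $\hat g_e$ is then an alternating sum of at most $2M+1$ rewards. Therefore $|X_e-\hat g_e|\le M+1\le K$.

**The point $y$.** By (3), $u^e=x_e\mathbf 1_e-\sum_fN_{fe}x_f\mathbf 1_f$ is a circulation. Process the edges in a fixed order and track the partial sums $A_f$ of $\sum_eN_{fe}\lambda_e$. Their increments are bounded by $1/\rho$. Stop as soon as some $|A_f|>1/2$, so that $|A_f|\le1$ always holds. Put

$$
y^0=x+\frac12\sum_{e\text{ processed}}\lambda_eu^e .
$$

Then $y_f^0=x_f\big(1+\tfrac12\lambda_f\mathbf 1\{f\text{ processed}\}-\tfrac12A_f\big)\ge0$, so $y^0\in\mathcal P$. Optional stopping gives $\mathbb Ey^0=x$.

If the process stops, output $y=y^0$. Otherwise $y^0\ge\tilde x/2$, and we output $y=y^0+\tilde u/2\in\mathcal P$, where $\tilde u$ attains the maximum in (4) for the weights $\tilde x$. Both $\hat g$ and $\tilde u$ depend only on the rewards in $H$. We obtain

$$
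\mathbb E[X\cdot y]=X\cdot x+\tfrac12\,\mathbb E\big[\|X\|_{\tilde x}\mathbf 1\{\text{no stop}\}\big].\tag{11}
$$

**A good event.** Let $g^*$ and $u^*$ be optimal in (4) for the weights $x$. Put $Y=X-g^*$ and $\theta_e=u_e^*/x_e\in[-1,1]$. By duality, $\theta_eY_e=|Y_e|$. Let $\mathcal E$ be the event that the process does not stop and that all potentials $g$ satisfy

$$
|g|_x\le2|g|_{\tilde x},\qquad\Big|\sum_e\lambda_e\theta_ex_eg_e\Big|\le\frac18|g|_x .
$$

We claim that $\Pr(\mathcal E^c\mid e\in H)\le1/(2d)$ for every edge $e$.

Only edges with $p_e<1$ contribute to the sums below. The sums $\sum_eN_{fe}\theta_e\lambda_e$ and all partial sums $A_f$ have independent centered terms bounded by $1/\rho$. By (3), their variances are at most $1/\rho$. By (5), all of them are at most $1/16$ in absolute value, except with probability $4d^2\exp(-c\rho)$.

Next let $\Omega=\sup_{|g|_x\le1}\big||g|_{\tilde x}-|g|_x\big|$, and let $\varepsilon_e$ be independent random signs. We use the contraction inequality of Ledoux and Talagrand (1991, Theorem 4.12). For a convex increasing $\Phi$ and a bounded set of vectors $s$, it gives

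$$
\mathbb E\,\Phi\Big(\tfrac12\sup_s\Big|\sum_e\varepsilon_e|s_e|\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_s\Big|\sum_e\varepsilon_es_e\Big|\Big).
$$

As in Cohen and Peng (2015), we apply symmetrization, contraction, (10) and (5) in turn. For $0\le t\le\rho$,

$$
\mathbb E\exp(t\Omega/4)\le\mathbb E\exp\Big(t\max_f\Big|\sum_{e:p_e<1}N_{fe}\,\varepsilon_e\frac{\mathbf 1\{e\in H\}}{p_e}\Big|\Big)\le2d\exp(t^2/\rho).
$$

Taking $t=\rho/32$ gives $\Pr(\Omega>1/4)\le2d\exp(-c\rho)$.

Conditioning on $e\in H$ amounts to inserting $e$ into $H$. By (3) and (10), this changes $\Omega$ and each of the above sums by at most $1/\rho\le1/16$. The claim now follows from (10) when $C$ is large.

**Conclusion.** The claim implies $\mathbb E[|Y|_{\tilde x}\mathbf 1_{\mathcal E^c}]\le\|X\|_x/(2d)$, while $\mathbb E|Y|_{\tilde x}=\|X\|_x$. Put $g=\hat g-g^*$. The optimality of $\hat g$ gives $|g|_{\tilde x}\le2|Y|_{\tilde x}$. Thus $|g|_x\le4|Y|_{\tilde x}$ on $\mathcal E$, and $|g|_x\le2d|Y|_{\tilde x}$ always. It follows that

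$$
\mathbb E|X-\hat g|_x\le(1+4+1)\|X\|_x .
$$

Finally, $\sum_ex_e\theta_eg_e=u^*\cdot g=0$. So on $\mathcal E$,

$$
\|X\|_{\tilde x}=|Y-g|_{\tilde x}\ge\sum_e\tilde x_e\theta_e(Y_e-g_e)\ge|Y|_{\tilde x}-\tfrac18|g|_x\ge\tfrac12|Y|_{\tilde x}.
$$

By (11), $\mathbb E[X\cdot y]-X\cdot x\ge\frac14\big(1-\frac1{2d}\big)\|X\|_x\ge\frac18\|X\|_x$. ∎

## Appendix C: Optimality of the Results

We prove Theorem 3 by hiding a good arm, as in Auer et al. (2002), while also bounding the profit from reading hints.

**A common argument.** Let $M'=\lceil M/2\rceil$. Give the first $M'$ agents distinct, uniformly random *special* arms, and give the other agents zero rewards. Rows and rounds are independent. Each of the first $M'$ rows is a perturbation of a *null* law in which all entries have the same mean. The perturbation raises the mean of the special entry by $\Delta$. We help the policy by ignoring collisions.

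Let $H_m$ be the number of hints in row $m$. Let $n_m$ be the number of rounds in which its special entry is hinted or pulled. In each construction below, for a suitable $b\ge0$, the regret of agent $m$ against its special arm is at least

$$
\Delta(T-\mathbb En_m)-b\,\mathbb EH_m.\tag{12}
$$

Fix $m$ and the other special arms. The special arm of $m$ is then uniform among $K'\ge K/2+1$ candidates. Stop the interaction just before $H_m$ would exceed $8hT$. The stopped interaction observes at most $(8h+1)T$ entries of row $m$. Under the null law, an average candidate is thus observed at most $(8h+1)T/K'\le5T/8$ times.

Suppose that the total variation distance between the stopped null and perturbed interactions is at most $1/16$ on average over the candidates. By Markov's inequality, $\Pr(H_m>8hT)\le1/4$ on average over $m\le M'$. Hence the average of $\mathbb En_m$ is at most $(\frac58+\frac1{16}+\frac14)T=\frac{15}{16}T$. By (12), some instance has

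$$
R^\pi(T)\ge M'T\Big(\frac\Delta{16}-2bh\Big).\tag{13}
$$

By Pinsker's inequality, the total variation condition holds whenever the average relative entropy is at most $1/128$.

**Case $1/512\le h\le K/128$.** The null row is zero, and the special entry is Bernoulli$(\Delta)$. The agent's expected reward is at most $\Delta\,\mathbb En_m$, so (12) holds with $b=0$. The two interactions agree until a one is observed. Their average distance is therefore at most $\Delta(8h+1)T/K'$.

Choose $\Delta=\min\{1,cK/(hT)\}$. Then (13) gives $R^\pi(T)\ge cM\min\{T,K/h\}$. This proves both parts in this range.

In the remaining cases $h<1/512$, and we set

$$
\beta=\max\big\{128h,\ \min\{1/4,\sqrt{K/T}\}\big\}\le1/4 .
$$

Both constructions have $\Delta=\nu\beta$ and $b=2\nu$ for a parameter $\nu$. So (13) gives $R^\pi(T)\ge M'T\nu\beta/32$.

**Part 1.** Entries are independent Bernoulli$(\nu)$ with $\nu\le1/4$, except that the special entry has mean $\nu(1+\beta)$. A pulled entry that was not hinted earns its mean. The rewards from hinted entries are at most the sum of all hinted values, whose expectation is at most $2\nu\,\mathbb EH_m$. This proves (12).

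We use the bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ for Bernoulli laws. Each observation of the special entry contributes relative entropy at most $2\nu\beta^2$. The average relative entropy is therefore $O(T\nu\beta^2/K)$. Taking $\nu=\min\{1/4,cK/(T\beta^2)\}$ gives

$$
T\nu\beta=\min\{T\beta/4,\ cK/\beta\}\ge c'\min\{T,\sqrt{KT},K/h\}.
$$

**Part 2.** In each round, all entries of a row first copy one fair coin. Each entry is then independently resampled with probability $\nu$. A resampled entry is Bernoulli$(1/2)$, or Bernoulli$(1/2+\beta)$ if it is special.

Whether a row receives any hint in a round is independent of its current values. If it receives none, the pulled entry earns its mean. If it receives some, the reward is at most the common coin plus the number of resampled entries observed. Each newly observed entry was resampled with probability $\nu$, and such rounds contain at most $2H_m$ observations in total. This proves (12).

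To bound the relative entropy, reveal the common coin at the first hint in the row. An observation of the special entry then contributes at most $16\nu\beta^2$ in a round with hints, and at most $6\nu^2\beta^2$ in a round without. The average is $O\big((hT\nu\beta^2+T\nu^2\beta^2)/K\big)$. Taking

$$
\nu=\min\Big\{1,\ \frac{c}{\beta}\sqrt{\frac KT},\ \frac{cK}{hT\beta^2}\Big\}
$$

gives $T\nu\beta=\min\{T\beta,\ c\sqrt{KT},\ cK/(h\beta)\}\ge c'\min\{T,\sqrt{KT},K/h^2\}$. Since $K/h\le K/h^2$ in this range, the proof is complete. ∎

## Appendix D: Proof of Theorem 4

Form $\lfloor M/2\rfloor$ disjoint groups, each consisting of two agents and two arms. All rewards outside the groups are zero. Within a group, the first agent has mean $3/4+s\epsilon$ on the first arm, and the other three means are $3/4$. Here $\epsilon=1/(8\sqrt T)$, and each group has its own independent uniform sign $s$.

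Condition on the signs, the seed and the past. The actions of the two agents in a group are then independent. Fix one of the group's arms. Let $a$ and $b$ be the probabilities that the first and second agent pull it, and let $\mu\ge1/2$ be the first agent's mean on it. The expected reward collected on this arm is at most

$$
F=\min\{a,\mu\}(1-b)+\min\{b,3/4\}(1-a).
$$

If $b\ge1/2$, then $F\le a/2+\frac34(1-a)\le\frac34$. If $b<1/2$, the upper bound $\min\{a,\mu\}(1-b)+b(1-a)$ is largest at $a=\mu$. Hence $F\le\mu(1-b)+b(1-\mu)\le\mu$.

So the second arm yields at most $3/4$, and the group's conditional regret is nonnegative. Now let $b$ refer to the first arm. The conditional regret is at least $\epsilon$ if $s=+1$ and $b\ge1/2$, and also if $s=-1$ and $b<1/2$.

The law of the second agent's row does not depend on the signs. Therefore $b$ is a function of the seed and the past alone. The relative entropy between the laws of the past under $s=+1$ and $s=-1$ is at most $22T\epsilon^2<1/2$. By Pinsker's inequality, one of the two costly events occurs with probability at least $1/4$ in each round.

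Summing over rounds and groups, the regret averaged over the signs is at least $\lfloor M/2\rfloor T\epsilon/4=\lfloor M/2\rfloor\sqrt T/32$. ∎
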